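# Multiplier bounds and the query complexity of Lipschitz equations, with application to mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A system of equations $F(x)=0$ is considered on a Euclidean ball of $\mathbb R^n$. The mapping $F$ is 1-Lipschitz and satisfies the regularity constraint qualification throughout the ball, with Lagrange multiplier bound $\kappa$. We study the number $Q$ of queries to $F$ that a randomized algorithm needs to halve the residual. For $1<\kappa\le2$ we prove
$$\tfrac13\exp\big(ne^{-72/\sqrt{\kappa-1}}\big)-8\le Q\le Cn^3\exp\big(Cne^{-1/(5\sqrt{\kappa-1})}\big),$$
where $C$ is an absolute constant. Thus the complexity is exponential for every fixed $\kappa>1$, and it ceases to be polynomial when $\kappa-1$ is of order $1/\log^2n$. The upper bound uses only values of $F$. The lower bound holds for one smooth equation, with no bound on its second derivatives, even if all derivatives can be queried. For large $\kappa$, grid search is shown to be nearly optimal. The lower bounds extend to inequality and equilibrium constraints, and so does the upper bound when multipliers of all signs are bounded.

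**Keywords** Lagrange multipliers · Constraint qualification · Metric regularity · Query complexity · Nonsmooth analysis · Mathematical programs with equilibrium constraints

**Mathematics Subject Classification** 49J52 · 49J53 · 90C60 · 65H10

## 1 Introduction

Consider the optimization problem
$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is Lipschitz with constant $l_f$ and $F:\mathbb R^n\to\mathbb R^m$ is scaled to be 1-Lipschitz. A vector $y^*$ is a Lagrange multiplier at a feasible point $x$ if $0\in\partial f(x)+D^*F(x)(y^*)$, where $\partial f$ and $D^*F$ are the Mordukhovich subdifferential and coderivative. Movahedian [1] introduced the regularity constraint qualification (RCQ), which for (1) reads
$$\|y^*\|\le\kappa\|x^*\|\quad\text{whenever } x^*\in D^*F(x)(y^*). \tag{2}$$
It holds exactly when, for all objectives, all multipliers have norm at most $\kappa l_f$. For smooth $F$ it says that the singular values of the Jacobian lie in $[1/\kappa,1]$.

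That the Mangasarian–Fromovitz condition characterizes boundedness of the multipliers goes back to Gauvin [2]. The advantage of (2), emphasized in [1], is that it supplies a number, and that paper ends with the hope that such bounds will lead to efficient methods. Indeed, if (2) holds on a large enough ball, then a solution of $F=0$ lies within distance $\kappa\|F(x)\|$ of $x$. We address two questions:

1. Is a multiplier bound close to the ideal value 1 enough to find such a solution efficiently?
2. How does the cost depend on the value of the bound?

Efficient methods are known under additional curvature assumptions, for instance for sharp weakly convex functions [3]. Without any regularity, exponential lower bounds are classical for global optimization [4] and for fixed points [5]. The closest earlier results are those of Kornowski and Shamir [6] and of Kornowski, Padmanabhan and Shamir [7]. They construct Lipschitz functions whose subgradients stay away from zero off the set of minimizers, but which cannot be minimized with subexponentially many local queries. In our language, this is a lower bound for one nonsmooth inequality whose multiplier bound is a fixed, fairly large constant. It leaves open whether well-conditioned systems are easy. There is geometric reason to expect so. Mappings satisfying (2) everywhere are the Lipschitz quotients of [8], and proper Lipschitz quotients with constants close to 1 are fibrations, with a threshold independent of the dimension [9].

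We show that the answer to the first question is negative, and we answer the second up to the values of absolute constants. Let $Q(n,\kappa)$ be the number of queries needed to reduce the residual from 1 to $1/2$ (Definition 2.2). For $n\ge3$ we prove
$$\tfrac13\exp\big(ne^{-72/\sqrt{\kappa-1}}\big)-8\le Q(n,\kappa)\le Cn^3\exp\big(Cne^{-1/(5\sqrt{\kappa-1})}\big)\qquad(1<\kappa\le2), \tag{3}$$
$$\tfrac23(\kappa/12)^{n-2}-1\le Q(n,\kappa)\le(1+4\kappa)^n\qquad(\kappa\ge24). \tag{4}$$
The main result is (3). To our knowledge both of its inequalities are new. Even a smooth equation with $0.999\le\|\nabla F\|\le1$ can require exponentially many queries. On the other hand, nonsmooth systems of equations can be solved with polynomially many queries when $\kappa-1\le1/(25\log^2n)$, and the order $1/\log^2n$ cannot be improved.

One mechanism explains both sides of (3). The direction in which the residual changes can rotate by an angle of order $\sqrt{\kappa-1}$ each time the length scale is halved. It is therefore remembered over a range of scales of ratio $\exp(c/\sqrt{\kappa-1})$, and the algorithm exploits this. The hard instances make it forget at this rate, again and again.

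Several ingredients come from elsewhere. The algorithm minimizes a Gaussian soft minimum, as in [10, 11]; the new point is that (2) prevents its gradient from becoming small. Slow rotation across scales is a device of John [12], which we modify so that its effect on $\kappa$ is quadratic. The argument that each query reveals one link of a random chain is standard, see [13]. The lower bound in (4) adapts the hidden channel of [6].

Section 2 fixes the setting, and Sect. 3 derives the geometric consequences of (2). Section 4 proves (3) and (4). Section 5 treats equilibrium constraints.

## 2 Preliminaries

All norms are Euclidean. The closed unit ball is $\mathbb B$, the closed ball with center $x$ and radius $r$ is $\mathbb B(x;r)$, and $d_S$ is the distance to a set $S$. The letter $C$ denotes absolute constants. We use the limiting subdifferential and coderivative of [14]. For Lipschitz $F$ in finite dimensions, $D^*F(x)(y^*)=\partial\langle y^*,F\rangle(x)$.

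**Definition 2.1** For $\kappa\ge1$ and $R>0$, the class $\mathscr F(n,m,\kappa,R)$ consists of the 1-Lipschitz mappings $F:R\mathbb B\subset\mathbb R^n\to\mathbb R^m$ with $\|F(0)\|\le1$ which satisfy (2) at every interior point of $R\mathbb B$.

An *algorithm* knows the parameters of the class. It chooses query points in $R\mathbb B$ one after another, as measurable functions of a random seed and of the previous answers, and finally outputs a point of $R\mathbb B$. A *value query* at $x$ returns $F(x)$. A *local query* returns the germ of $F$ at $x$, and so determines all derivatives and coderivatives there. Only queries are counted.

**Definition 2.2** $Q(n,\kappa)$ is the least $N$ with the following property. For every $m$ there is an algorithm which makes at most $N$ queries and, for every $F\in\mathscr F(n,m,\kappa,50\kappa)$, outputs with probability at least $2/3$ a point $x$ with $\|F(x)\|\le1/2$.

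We prove the upper bounds for value queries and the lower bounds for local queries. Hence (3) and (4) hold for both kinds.

We need two standard concentration inequalities.

**Theorem 2.1** [15, Theorems 2.8 and 5.5]

1. *If $\xi_i$ are independent and centered with $|\xi_i|\le c_i$, then $\mathbb P(|\sum\xi_i|>r)\le2\exp(-r^2/(2\sum c_i^2))$.*
2. *If $Z$ is a standard Gaussian vector in $\mathbb R^n$ and $\psi$ is Lipschitz with constant $l$, then $\mathbb E\exp(\psi(Z)-\mathbb E\psi(Z))\le e^{l^2/2}$. In particular, $\mathbb P(\|Z\|>2\sqrt n)\le e^{-n/2}$.*

## 3 Lipschitzian properties of a regular system of equations

Throughout this section, $F\in\mathscr F(n,m,\kappa,R)$ and $g:=\|F\|$. The first lemma is the well-known covering property. We include the proof because the exact radii matter.

**Lemma 3.1** *If $\mathbb B(x;r)\subset\operatorname{int}R\mathbb B$, then $\mathbb B(F(x);r/\kappa)\subset F(\mathbb B(x;r))$.*

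*Proof* Let $\|y-F(x)\|<cr$ with $c<1/\kappa$, and let $u$ minimize $\|F(\cdot)-y\|+c\|\cdot-x\|$ on $\mathbb B(x;r)$. Comparison with $x$ gives $\|u-x\|<r$. If $F(u)\ne y$, the sum and chain rules of [14] provide a unit vector $y^*$ and $x^*\in D^*F(u)(y^*)$ with $\|x^*\|\le c$, contrary to (2). Hence $F(u)=y$. Since $F(\mathbb B(x;r))$ is compact, the assertion follows. □

The next theorem shows that, for small $\kappa-1$, one very short displacement increases the residual at all points of a much larger ball.

**Theorem 3.1** *Let $k\ge9$ be an integer, put $\alpha:=1/(4k)$, and assume $1-\kappa^{-2}\le\alpha^2$. Suppose that $g(x)\ge\rho>0$ and $\mathbb B(x;\rho)\subset\operatorname{int}R\mathbb B$. Put $T:=\alpha\rho$ and $t:=2^{-k}T$. Then there is $u$ with $\|u\|\le t$ such that*
$$g(z+u)\ge g(z)+t/2\quad\text{for all } z\in\mathbb B(x;T/16).$$

*Proof* Put $c:=\sqrt{1-\alpha^2}$, so that $7/8\le c\le1/\kappa$. Let $a\in\mathbb B(x;2T)$ and $0<r\le\rho/2$. Then $\mathbb B(a;r)\subset\mathbb B(x;\rho)$ and $g(a)\ge\rho/2\ge cr$. Lemma 3.1, applied to the points $(1\pm cr/g(a))F(a)$, gives $w_\pm$ with
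$$\|w_\pm\|\le r,\qquad g(a+w_\pm)=g(a)\pm cr. \tag{5}$$
Let $\|v\|\le s\le T/2$, and use $w_-$ for $r=cs/\alpha$. Since $g$ is 1-Lipschitz,
$$\frac{g(a+v)+g(a-v)}2\le g(a)-cr+\frac{\|w_--v\|+\|w_-+v\|}2\le g(a)-cr+\sqrt{r^2+s^2}=g(a)+\alpha s. \tag{6}$$

Now let $w$ be the vector $w_+$ of (5) for $a=x$ and $r=T$. For $z\in\mathbb B(x;T/16)$ put $D_i:=2^i\big(g(z+2^{-i}w)-g(z)\big)$. The Lipschitz property gives $D_0\ge cT-T/8$. Applying (6) with $v=2^{-i-1}w$, $a=z+v$ and $s=2^{-i-1}T$, we get $D_{i+1}\ge D_i-\alpha T$. Therefore $D_k\ge(c-\frac18-\frac14)T\ge T/2$, and $u:=2^{-k}w$ has the required property. □

## 4 Complexity bounds for a general system of equations

We begin with the upper bound. Keep the notation and the assumptions of Theorem 3.1. Extend $g$ to $\mathbb R^n$ by composing it with the projection onto $R\mathbb B$. The extension is nonnegative and 1-Lipschitz, and each of its values costs one query. Put
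$$\sigma:=\frac T{32\sqrt n},\qquad s:=\frac t\sigma=32\sqrt n\,2^{-k},\qquad\lambda:=\frac{4s}\sigma,$$
and assume $s\ge1$. Since $k\ge9$, we have $s^2\le n/256$. With $Z$ standard Gaussian, define
$$W(x):=\mathbb E\,e^{-\lambda g(x+\sigma Z)},\qquad P(x):=-\lambda^{-1}\log W(x).$$
Jensen's inequality gives
$$0\le P(x)\le g(x)+T/32. \tag{7}$$
One *step* of the algorithm draws independent copies $Z_1,\dots,Z_N$ of $Z$ and moves to the weighted mean
$$x^+:=\frac{\sum_ie^{-\lambda g(z_i)}z_i}{\sum_ie^{-\lambda g(z_i)}},\qquad z_i:=x+\sigma Z_i. \tag{8}$$

**Lemma 4.1** *Under the above assumptions, with probability at least $1-400ne^{64s^2}/N$,*
$$\|x^+-x\|\ge t/2\quad\text{and}\quad P(x^+)\le P(x)-\|x^+-x\|/16.$$

*Proof* Put $V:=e^{-\lambda g(x+\sigma Z)}/W(x)$ and $\mu:=\mathbb E[VZ]$. Then $\mathbb EV=1$ and $\mu=\sigma\nabla\log W(x)$. As $\log W$ is $\lambda$-Lipschitz, $\|\mu\|\le4s\le\sqrt n$. By Theorem 2.1 and Jensen's inequality,
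$$\mathbb EV^p\le e^{8p^2s^2}\quad(p\ge1). \tag{9}$$
For any $v$, a change of variables followed by Jensen's inequality gives
$$\log\frac{W(x+\sigma v)}{W(x)}=\log\mathbb E\big[Ve^{\langle Z,v\rangle-\|v\|^2/2}\big]\ge\langle\mu,v\rangle-\frac{\|v\|^2}2. \tag{10}$$

We first bound $\|\mu\|$ from below. Take $u$ from Theorem 3.1. If $\|Z\|\le2\sqrt n$, then $x+\sigma Z\in\mathbb B(x;T/16)$, so adding $u$ increases $g$ by at least $t/2$. Otherwise adding $u$ decreases $g$ by at most $t$. Since $\lambda t=4s^2$, the Cauchy–Schwarz inequality and (9) yield
$$\frac{W(x+u)}{W(x)}\le e^{-2s^2}+e^{4s^2}e^{16s^2}e^{-n/4}\le2e^{-2s^2}.$$
Using (10) with $v=u/\sigma$, we obtain $-\|\mu\|s-s^2/2\le\log2-2s^2$. As $s\ge1$, this implies $\|\mu\|\ge3s/4$.

Next write $x^+=x+\sigma\hat\mu$. With $V_i$ denoting the value of $V$ at $Z_i$,
$$\hat\mu-\mu=\frac{N^{-1}\sum_iV_i(Z_i-\mu)}{N^{-1}\sum_iV_i}.$$
The terms of the numerator are centered, and
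$$\mathbb E[V^2\|Z-\mu\|^2]\le(\mathbb EV^4)^{1/2}(\mathbb E\|Z-\mu\|^4)^{1/2}\le6ne^{64s^2}.$$
By Chebyshev's inequality, with probability at least $1-(384ne^{64s^2}+4e^{32s^2})/N$ the numerator has norm at most $1/8$ and the denominator is at least $1/2$. In that event $\|\hat\mu-\mu\|\le1/4$. Hence $\|\hat\mu\|\ge\|\mu\|-1/4\ge s/2$, which is the first assertion. Moreover, (10) gives
$$\log\frac{W(x^+)}{W(x)}\ge\frac{\|\mu\|^2-\|\hat\mu-\mu\|^2}2\ge\frac12\Big(\|\mu\|-\frac14\Big)\Big(\|\mu\|+\frac14\Big)\ge\frac s4\|\hat\mu\|.$$
Division by $\lambda$ proves the second assertion. □

**Theorem 4.1** *Let $F\in\mathscr F(n,m,\kappa,50\kappa)$ and let $I$ be a positive integer. A point with $\|F(x)\|\le2^{-I}$ can be found*

1. *deterministically, with at most $(1+4\kappa)^nI$ value queries;*
2. *if $1<\kappa\le2$, with probability at least $2/3$ and with at most*
$$Cn^3\exp\big(Cne^{-1/(5\sqrt{\kappa-1})}\big)\,I$$
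*value queries.*

*Proof* Both algorithms start at the origin and work in stages $i=1,\dots,I$. With $\rho:=2^{-i}$, stage $i$ passes from a point $x_0$ with $g(x_0)\le2\rho$ to a point with $g\le\rho$.

1. By Lemma 3.1, the ball $\mathbb B(x_0;2\kappa\rho)$ contains a zero of $F$. This ball has a $\rho$-net of at most $(1+4\kappa)^n$ points, and $g\le\rho$ at one of them. All these balls lie in $2\kappa\mathbb B$.

2. Put $\alpha_0:=\sqrt{1-\kappa^{-2}}\le\sqrt{2(\kappa-1)}$ and
$$k:=\min\big\{\lfloor1/(4\alpha_0)\rfloor,\ \lfloor\log_2(32\sqrt n)\rfloor\big\}.$$
If $k<9$, then $n<256$ or $\alpha_0>1/36$, and part 1 gives the assertion for a suitable $C$. So let $k\ge9$. Then $\alpha_0\le1/(4k)$ and $s\ge1$. Considering the two possible values of $k$, we also get
$$s^2\le4+4096\,n\,2^{-1/(2\alpha_0)}\le4+4096\,ne^{-1/(5\sqrt{\kappa-1})}. \tag{11}$$

Put $K:=96\rho/t=384k2^k$ and $N:=\lceil800nKe^{64s^2}\rceil$. An *attempt* starts at $x_0$ and repeats (8). It is abandoned if an iterate leaves $\mathbb B(x_0;48\rho)$ or if $K$ steps have been made. Otherwise it succeeds as soon as $g\le\rho$ at the current iterate. Attempts are repeated from $x_0$ until one succeeds.

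Since $\sum_i48\cdot2^{-i}\le48$, every step starts in $48\mathbb B$, at a point where $g>\rho$. So Lemma 4.1 applies to every step. With probability at least $1/2$, its conclusion holds at all steps of an attempt. By (7), $P(x_0)<3\rho$ and $P\ge0$. In that event the total length of the steps is less than $48\rho$, and their number is less than $K$. Hence the attempt succeeds.

The expected number of attempts in each stage is thus at most 2. Since $K\le C\sqrt n\log n$, the expected total number of queries is at most $Cn^3e^{64s^2}I$. We stop after three times this number and use Markov's inequality together with (11). □

We turn to the lower bound. Its building block is a function which passes from one coordinate to another while the norm of its gradient hardly changes. Fix $0<\omega\le1/4$ and put $L:=e^{2/\omega}$. Note that $L\ge e^8$ and $L\omega^3\ge40$.

**Lemma 4.2** *There is a $C^\infty$ function $\Gamma:\mathbb R^3\to\mathbb R$ such that:*

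1. *$\Gamma(p,q,b)=q$ if $p^2+q^2+b^2\le3/4$, and $\Gamma(p,q,b)=p$ if $|b|\ge L$;*
2. *$|\Gamma(p,q,b)|\le|p|+|q|$;*
3. *$1-\omega^2\le\|\nabla_{(p,q)}\Gamma\|\le1+3\omega^2$ and $|\partial_b\Gamma|\le\omega$.*

*Proof* Choose a smooth $\vartheta:(0,\infty)\to[0,\pi/2]$ with $\vartheta=\pi/2$ on $(0,1]$, $\vartheta=0$ on $[L,\infty)$ and $|\tau\vartheta'(\tau)|\le\omega$. This is possible because $\omega\log L=2>\pi/2$. Put
$$A:=p\cos\vartheta(\tau)+q\sin\vartheta(\tau),\qquad B:=-p\sin\vartheta(\tau)+q\cos\vartheta(\tau),$$
and consider the equation
$$\Phi(\tau):=\tau^2-\tfrac14-\omega^2A^2-B^2-b^2=0.$$
The function $\Phi$ is negative near $0$ and positive for large $\tau$. At any root we have $2\omega|AB|\le\tau^2$, so that
$$\Phi'(\tau)=2\tau+2(1-\omega^2)AB\vartheta'(\tau)\ge\tau.$$
Hence the root is unique, and it depends smoothly on $(p,q,b)$. Let $\Gamma$ be the value of $A$ at this root. Since $b^2\le\tau^2\le\frac14+p^2+q^2+b^2$, assertion 1 holds. Assertion 2 is clear.

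Put $v:=(\cos\vartheta,\sin\vartheta)$ and $v^\perp:=(-\sin\vartheta,\cos\vartheta)$. Implicit differentiation gives
$$\nabla_{(p,q)}\Gamma=\Big(1+\frac{2\omega^2AB\vartheta'}{\Phi'}\Big)v+\frac{2B^2\vartheta'}{\Phi'}v^\perp,\qquad\partial_b\Gamma=\frac{2bB\vartheta'}{\Phi'}.$$
Here $|\vartheta'/\Phi'|\le\omega/\tau^2$, while $2\omega|AB|$, $B^2$ and $2|bB|$ are at most $\tau^2$. So the three fractions are bounded in absolute value by $\omega^2$, $2\omega$ and $\omega$, respectively. Assertion 3 follows because $(1+\omega^2)^2+4\omega^2\le(1+3\omega^2)^2$. □

We now apply $\Gamma$ to a chain of random functions. Let $n\ge2$, $R\ge2$, $d:=\lfloor n/2\rfloor$, and let $J$ be a positive integer. For $0\le j\le J$ put
$$\ell_j:=RL^{-2j},\qquad a_j:=L^{-4}\ell_j.$$
Let $I_j:=\{1,\dots,d\}$ for even $j$ and $I_j:=\{d+1,\dots,2d\}$ for odd $j$. With independent uniform signs $\epsilon_i$ and independent phases $\xi_{ji}$ uniform on $[0,2\pi]$, define
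$$h_0(x):=\frac1{\sqrt d}\sum_{i\in I_0}\epsilon_ix_i,\qquad h_j(x):=\frac{\sqrt2\,\ell_j}d\sum_{i\in I_j}\sin\Big(\frac{\sqrt d\,x_i}{\ell_j}+\xi_{ji}\Big)\quad(j\ge1).$$
All $h_j$ are $\sqrt2$-Lipschitz, $\nabla h_j\perp\nabla h_{j+1}$, and $\|\nabla h_0\|=1$. For $j\ge1$ we have $|h_j|\le\sqrt2\ell_j$, the gradient $\nabla h_j$ is Lipschitz with constant $\sqrt2/\ell_j$, and
$$\|\nabla h_j(x)\|^2=1+\frac1d\sum_{i\in I_j}\cos\Big(\frac{2\sqrt d\,x_i}{\ell_j}+2\xi_{ji}\Big).$$

Consider the random sets
$$S_j:=\big\{x:\ |h_j(x)|\le a_j/10,\ \ \big|\|\nabla h_j(x)\|-1\big|\le\omega^2\big\}.$$
We apply Theorem 2.1(1) to $h_j(x)$ and to $\|\nabla h_j(x)\|^2-1$, and use $\omega^4\ge L^{-8}$. For every fixed $x\in R\mathbb B$ and every $j$, this gives
$$\mathbb P(x\notin S_j)\le\eta:=4\exp(-dL^{-8}/400). \tag{12}$$
Assume $\eta<1$. Then no $S_j$ is empty, because $0\in S_0$ and, for $j\ge1$, a change of the phases only translates $S_j$.

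Put $r:=a_J/100$. Let $E_j$ be the convolution of
$$\max_{0\le i\le j}\,(d_{S_i}-2r)^+ \tag{13}$$
with a fixed smooth probability density supported in $r\mathbb B$. The functions $E_j$ are smooth, nonnegative, 1-Lipschitz and nondecreasing in $j$, and $d_{S_i}\le E_j+3r$ for $i\le j$. Finally define
$$\psi_j:=a_j\Gamma\Big(\frac{h_j}{a_j},\frac{h_{j+1}}{a_j},\frac{\omega E_{j+1}}{a_j}\Big),\qquad\varphi:=h_0+\sum_{j=0}^{J-1}(\psi_j-h_j).$$
Let $\varphi_j$ be the function obtained in the same way from $h_j,\dots,h_J$ alone. That is, $h_0$ is replaced by $h_j$, and indices below $j$ are omitted from the sum and from the maxima (13).

**Lemma 4.3** *For all signs and phases, $\varphi$ is of class $C^\infty$ and the following assertions hold:*

1. *$1-4\omega^2\le\|\nabla\varphi\|\le1+7\omega^2$ on $\mathbb R^n$.*
2. *If $j\ge1$ and $x\in S_0\cap\dots\cap S_j$, then $\varphi=\varphi_j$ near $x$, and $|\varphi(x)|\le3\ell_j$.*

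*Proof* Smoothness is clear. We first verify three implications, each valid at every point:
$$E_{j+1}<a_j/4\ \Longrightarrow\ \psi_j=h_{j+1}, \tag{14}$$
$$\omega E_{j+1}>La_j\ \Longrightarrow\ \psi_j=h_j, \tag{15}$$
$$\omega E_{j+1}\le La_j\ \Longrightarrow\ \big|\|\nabla h_{j+1}\|-1\big|\le2\omega^2. \tag{16}$$
In (14), both $|h_j|$ and $|h_{j+1}|$ are at most $a_j/10+\sqrt2(a_j/4+3r)\le a_j/2$, so Lemma 4.2(1) applies. The same assertion of that lemma gives (15). In (16), the distance to $S_{j+1}$ is at most $2La_j/\omega$. Since $\ell_{j+1}=L^2a_j$, the gradient of $h_{j+1}$ changes over this distance by at most $2\sqrt2/(\omega L)\le\omega^2$.

1. Fix $x$. If $E_{j+1}(x)<a_j/4$ for all $j<J$, then the sum defining $\varphi$ telescopes by (14). Thus $\varphi=h_J$ near $x$, and (16) gives the assertion.

Otherwise let $k$ be the least index with $E_{k+1}(x)\ge a_k/4$. For $j>k$ we have
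$$\omega E_{j+1}(x)\ge\omega L^2a_j/4>La_j.$$
So (14) applies near $x$ for $j<k$, and (15) applies near $x$ for $j>k$. Consequently $\varphi=\psi_k$ near $x$. Moreover $|\|\nabla h_k(x)\|-1|\le2\omega^2$. This is trivial for $k=0$, and it follows from (16) with $j=k-1$ for $k\ge1$.

If $\omega E_{k+1}(x)>La_k$, then $\varphi=h_k$ near $x$ and we are done. If not, (16) also controls $\nabla h_{k+1}(x)$. We have
$$\nabla\varphi=\partial_p\Gamma\,\nabla h_k+\partial_q\Gamma\,\nabla h_{k+1}+\omega\,\partial_b\Gamma\,\nabla E_{k+1},$$
and the first two terms are orthogonal. By Lemma 4.2(3),
$$(1-\omega^2)(1-2\omega^2)-\omega^2\le\|\nabla\varphi(x)\|\le(1+3\omega^2)(1+2\omega^2)+\omega^2,$$
which proves part 1.

2. For $i\le j$, the function $(d_{S_i}-2r)^+$ vanishes on $\mathbb B(x;2r)$. Hence, on $\mathbb B(x;r)$, we have $E_j=0$, and omitting the indices below $j$ from (13) does not change $E_{j+1},\dots,E_J$. By (14), the first $j$ terms of the sum telescope there. Thus $\varphi=\varphi_j$ near $x$.

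Since $E_j(x)=0$, the proof of part 1 shows that $\varphi(x)$ equals $h_J(x)$, or $\psi_k(x)$ with $k\ge j$. In both cases $|\varphi(x)|\le2\sqrt2\ell_j$, by Lemma 4.2(2). □

**Theorem 4.2** *Let $n\ge2$, $R\ge2$ and $1<\kappa\le2$. For every algorithm that makes at most $N$ local queries in $R\mathbb B$, there is a $C^\infty$ function $F:\mathbb R^n\to\mathbb R$ with*
$$F(0)=1,\qquad1/\kappa\le\|\nabla F(x)\|\le1\quad\text{for all }x\in\mathbb R^n,$$
*on which the output satisfies $F(x)\le1/2$ with probability at most*
$$4(N+3+\log R)^2\exp\big(-2ne^{-72/\sqrt{\kappa-1}}\big).$$

*Proof* Take $\omega:=\frac14\sqrt{\kappa-1}$, $\nu:=\lceil\log R\rceil$ and $J:=\nu+N+1$. We have $L^{-8}=e^{-64/\sqrt{\kappa-1}}$ and $d/400\ge n/1200\ge2ne^{-8}$. Therefore
$$\eta\le4\exp\big(-2ne^{-72/\sqrt{\kappa-1}}\big). \tag{17}$$
If $\eta\ge1$, there is nothing to prove. Otherwise put
$$F:=1+\frac{\varphi-\varphi(0)}{1+7\omega^2}.$$
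The gradient bounds follow from Lemma 4.3(1), because $(1-4\omega^2)(1+16\omega^2)\ge1+7\omega^2$.

We may suppose that the algorithm makes exactly $N$ queries $x^1,\dots,x^N$, and we denote its output by $x^{N+1}$. Put $x^0:=0$. The answers it receives are determined by the germs of $\varphi$ at $x^0,\dots,x^N$. Consider a simulated run with the same seed, in which the germ of $\varphi$ at $x^s$ is replaced by the germ of $\varphi_{J-s}$. If the algorithm is undefined on some simulated answers, we let it choose the origin.

In the simulated run, $x^s$ depends only on the seed and on the functions $h_j$ with $j>J-s$. It is therefore independent of $S_0,\dots,S_{J-s}$. By (12), with probability at least $1-(N+2)(J+1)\eta$,
$$x^s\in S_0\cap\dots\cap S_{J-s}\quad\text{for all }0\le s\le N+1.$$
In that event, Lemma 4.3(2) and induction on $s$ show that the true and simulated runs coincide. The same lemma shows that $|\varphi(0)|$ and $|\varphi(x^{N+1})|$ are at most $3\ell_\nu\le3e^{-15\nu}<1/4$. Hence $F(x^{N+1})>1/2$.

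Thus the probability of success, averaged over signs and phases, is at most $(N+3+\log R)^2\eta$. For some choice of signs and phases it is no larger than this average, and (17) completes the proof. □

For large $\kappa$, a much simpler construction shows that the grid search of Theorem 4.1(1) is nearly optimal.

**Theorem 4.3** *Let $n\ge3$, $R>0$ and $\kappa\ge24$. For every algorithm that makes at most $N$ local queries, there is $F\in\mathscr F(n,1,\kappa,R)$ on which the output satisfies $F(x)\le1/2$ with probability at most $(N+1)(12/\kappa)^{n-2}$.*

*Proof* Put $\gamma:=6/\kappa$, $J:=N+1$ and $r_j:=e^{-10\pi j/\gamma}$. Let $w_0,\dots,w_J$ be independent uniform unit vectors. Define a curve $w$ on the sphere by $w(r)=w_0$ for $r\ge r_0$, $w(r)=w_J$ for $r\le r_J$, and $w(r_j)=w_j$. Between these radii it follows shortest arcs at constant speed in $\log r$. Then $r\|w'(r)\|\le\gamma/10$. For $r\ge0$ and $\|\theta\|=1$ put
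$$\chi(r\theta):=r\min\{1,\ \gamma^{-1}\|\theta-w(r)\|-1\}.$$
Since $r\mapsto rw(r)$ is Lipschitz with constant $1+\gamma/10$, the function $\chi$ is Lipschitz with constant $3/\gamma$.

At every point, $\chi$ can be both increased and decreased at rate at least $1/2$. At the origin, move along $\mp w_J$. If $0<\|\theta-w(r)\|<2\gamma$, move $\theta$ along the great circle through $w(r)$. At the remaining points $\chi=\pm r$. There we vary $r$ and rotate $\theta$ together with $w(r)$, which moves the point with speed at most $1+\gamma/10$. It follows that all Fréchet subgradients of $\pm\chi$ have norm at least $1/2$, and hence so do all limiting ones. Thus $F:=1+\gamma\chi/3$ belongs to $\mathscr F(n,1,\kappa,R)$.

Simulate the algorithm as follows. At its $s$-th point $x^s$, where $1\le s\le N+1$, put $j:=J-s+1$. Use the true germ of $\chi$ if $\|x^s\|<r_j$, and the germ of $\|\cdot\|$ otherwise. This answer depends only on $x^s$ and $w_j,\dots,w_J$, so $x^s$ is independent of $w_0,\dots,w_j$.

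The answer can be wrong only if $x^s/\|x^s\|$ lies within $2\gamma$ of the plane spanned by $w_{i-1}$ and $w_i$, for an index $1\le i\le j$ determined by $\|x^s\|$. The squared distance of a unit vector from a uniform random plane has the Beta$(\frac{n-2}2,1)$ distribution. So this event has probability $(2\gamma)^{n-2}$. If no answer is wrong, the true and simulated runs coincide. Then either $\chi(x^{N+1})=\|x^{N+1}\|$ or $\|x^{N+1}\|<1$. In both cases $F(x^{N+1})\ge1-\gamma/3>1/2$. □

**Corollary 4.1** *The estimates (3) and (4) hold for $n\ge3$. In particular:*

1. *For every fixed $\kappa>1$, $Q(n,\kappa)$ grows exponentially with $n$.*
2. *If $\kappa-1\le(5\log n)^{-2}$, then $Q(n,\kappa)\le Cn^3$.*
3. *If $(144/\log n)^2\le\kappa-1\le1$, then $Q(n,\kappa)\ge\frac13e^{\sqrt n}-8$.*

*Proof* The upper bounds are Theorem 4.1 with $I=1$. The lower bounds follow from Theorems 4.2 and 4.3 with $R=50\kappa$, since $\log(50\kappa)<5$ for $\kappa\le2$. Assertion 1 for $\kappa>2$ follows from Theorem 4.2 with multiplier bound 2 and $R=50\kappa$. The remaining assertions follow from (3). For $\kappa=1$ in assertion 2, the proof of Theorem 4.1(2) applies with $k=\lfloor\log_2(32\sqrt n)\rfloor$. □

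*Remark 4.1* The radius enters Theorem 4.2 only through $\log R$, so the exponential lower bound survives even on balls of doubly exponential radius. The absence of a bound on second derivatives is essential. If $\nabla F$ were Lipschitz with constant $M$, gradient descent would reach $F\le1/2$ in $O(1+M\kappa^2)$ steps. The instances of Theorem 4.2 oscillate down to scales that are exponentially small in $N$.

## 5 Application to mathematical programs with equilibrium constraints

Consider the program
$$\begin{aligned}\min\ \ &f(z)\\ \text{s.t.}\ \ &g(z)\le0,\quad h(z)=0,\\ &G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0,\end{aligned} \tag{18}$$
where $z\in\mathbb R^n$, the mappings $g$ and $h$ take values in $\mathbb R^p$ and $\mathbb R^q$, and $G,H$ take values in $\mathbb R^l$. Put $m:=p+q+2l\ge1$. The constraints read $F(z)\in\Lambda$, where
$$F:=(g,h,-G,-H),\qquad\Lambda:=\mathbb R^p_-\times\{0\}\times\{(a,b)\in\mathbb R^l_-\times\mathbb R^l_-:\ a^Tb=0\}.$$
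For (18), the condition (RCQ) of [1] restricts the multipliers by the sign conditions of M-stationarity. Condition (2) has no such restriction, and it is a quantitative form of the linear independence constraint qualification. For smooth data it implies (RCQ) with constant $1/\kappa$.

**Theorem 5.1** *Let $1<\kappa\le2$. Consider the programs (18) for which $F$ is 1-Lipschitz on $50\kappa\mathbb B$, satisfies (2) in the interior of this ball, and has $d_\Lambda(F(0))\le1$.*

1. *A point with $d_\Lambda(F(z))\le2^{-I}$ can be found with the probability and the number of value queries stated in Theorem 4.1(2).*
2. *If $n>m$, every algorithm that finds a point with $d_\Lambda(F(z))\le1/2$ with probability at least $2/3$ needs at least*
$$\tfrac13\exp\big((n-m+1)e^{-72/\sqrt{\kappa-1}}\big)-8$$
*local queries, even for $C^\infty$ data. The same holds for finding a point within distance $1/2$ of the feasible set, and hence for approximating an M-stationary point to that accuracy.*

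*Proof* 1. Query $F(0)$, choose a nearest point $y\in\Lambda$, and apply Theorem 4.1 to $F-y$.

2. Write $z=(x,u)\in\mathbb R^{n-m+1}\times\mathbb R^{m-1}$ and take $F(z):=(F_1(x),u)$, where $F_1$ is a function from Theorem 4.2. The singular values of the Jacobian lie in $[1/\kappa,1]$, and $d_\Lambda(F(0))\le\|F(0)\|=1$. A query to $F$ amounts to one query to $F_1$. The first coordinate of every point of $\Lambda$ is nonpositive, so $d_\Lambda(F(z))\ge F_1(x)$. Theorem 4.2 now gives the bound. The last assertion follows because $d_\Lambda\circ F$ is 1-Lipschitz. □

*Remark 5.1* Part 2 applies a fortiori under the sign-restricted (RCQ), and it includes the case of a single inequality. Part 1 is proved only under (2), since Theorem 3.1 uses directions of both increase and decrease of the residual.

## 6 Conclusion

The value of the multiplier bound governs the query complexity of Lipschitz equations. No fixed bound $\kappa>1$ makes the problem tractable in high dimensions. Polynomial complexity persists up to $\kappa-1$ of order $1/\log^2n$ and no further, and for large $\kappa$ grid search is nearly optimal.

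Three questions remain open. The constants $1/5$ and $72$ in (3) have not been optimized, and the sharp constant is unknown. The hard systems have more unknowns than equations, so the lower bounds do not cover square systems. Finally, we do not know whether the upper bound in (3) holds for inequality systems under the sign-restricted (RCQ).
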